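\documentclass[11pt,reqno]{amsart}
\usepackage{microtype}
\usepackage[dvipsnames]{xcolor}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=Maroon,citecolor=OliveGreen]{hyperref}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={(\arabic*)}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{maintheorem}{Main Theorem}

\def\R{\mathbf{R}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\LSI}{\operatorname{LSI}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\numberwithin{equation}{section}

\begin{document}
\title[Hypercontractivity of Shifted R\'enyi Divergence]{Sharp Hypercontractivity of Shifted R\'enyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

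\begin{abstract}
Altschuler and Chewi \cite{AC} show that Gaussian noise reduces the Orlicz--Wasserstein shift in a shifted R\'enyi divergence, at the price of a higher R\'enyi order. We determine the optimal form of this inequality. For all orders above one, all shifts and all noise levels, and for reference measures that are arbitrary or satisfy a log-Sobolev inequality, we find the exact threshold for a dimension-free inequality and the sharp leading constant. We also show that shifts raise the R\'enyi order without any noise, and that the sharp form of this property is equivalent to the log-Sobolev inequality.
\end{abstract}

\maketitle

\section{Introduction}

In \cite{AC}, Altschuler and Chewi obtain warm starts for log-concave sampling from a \emph{shift-reduction} inequality, in which Gaussian noise turns a sub-Gaussian coupling into a bound on a R\'enyi divergence. Each use of the inequality raises the R\'enyi order, and they point out that it therefore cannot be iterated many times. Aggarwal \cite{Ag} recently disproved, for every order above one, their conjecture that the best shift between two Gaussians is deterministic. The counterexample is a shift that grows linearly into the tail. These two facts have a common cause: a shift of that kind can be exchanged for R\'enyi order. In this note we compute the exact rate of exchange between shift, order and noise. We first fix the setting.

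Throughout, $\mu$ and $\nu$ are Borel probability measures on $\R^d$, $\gamma_\sigma=N(0,\sigma^2I_d)$, and $\Phi$ is the standard normal distribution function. Let $\psi(t)=e^{t^2}-1$, let $\norm{Z}_\psi=\inf\{\lambda>0:\ee\,\psi(\norm{Z}/\lambda)\le1\}$, and let $W_\psi(\mu,\mu')$ be the infimum of $\norm{X-X'}_\psi$ over couplings of $\mu$ and $\mu'$. The set of couplings is weakly compact, so the infimum is attained. Thus for $w>0$ we have $W_\psi(\mu,\mu')\le w$ exactly when some coupling has $\ee\exp(\norm{X-X'}^2/w^2)\le2$.

For $q\in(1,\infty]$ write $q^*=q/(q-1)\in[1,\infty)$. The R\'enyi divergence and its shifted version are
$$R_q(\mu\|\nu)=q^*\log\norm{\frac{d\mu}{d\nu}}_{L^q(\nu)},\qquad R^{(w)}_q(\mu\|\nu)=\inf\{R_q(\mu'\|\nu):W_\psi(\mu,\mu')\le w\},$$
with $R_q=\infty$ unless $\mu\ll\nu$. We say that $\nu$ satisfies $\LSI(\tau)$ if
$$\Ent_\nu(f^2)\le2\tau^2\int\norm{\nabla f}^2d\nu$$
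for all smooth $f$ with $f$ and $\nabla f$ bounded. The measure $\gamma_\tau$ satisfies $\LSI(\tau)$, and by convention every measure satisfies $\LSI(\infty)$.

Fix orders $p,q\in(1,\infty]$, shifts $w,w'\ge0$, a noise level $\sigma>0$, and $\tau\in(0,\infty]$. The best possible shift-reduction inequality is described by the function
$$G(R):=\sup\Big\{R_q^{(w')}(\mu*\gamma_\sigma\|\nu*\gamma_\sigma)\ :\ d\ge1,\ \nu\text{ satisfies }\LSI(\tau),\ R_p^{(w)}(\mu\|\nu)\le R\Big\}.$$
To state the answer, put $\beta=w/\sqrt2$, $\beta'=w'/\sqrt2$ and $\theta_0=\arctan(\sigma/\tau)$. For $y,\rho,x,u\ge0$ and $v\in\R$ let
\begin{align*}
F(y,v)&:=\max_{\theta_0\le\theta\le\pi/2}(y\cos\theta+v\sin\theta)_+=
\begin{cases}\sqrt{y^2+v^2},&v\ge\sigma y/\tau,\\ (y\cos\theta_0+v\sin\theta_0)_+,&v<\sigma y/\tau,\end{cases}\\
V(x,u)&:=u+\big(\beta x-\beta'\sqrt{x^2+u^2}\big)/\sigma,\\
H(\rho,x,u)&:=F\big(\sqrt{\rho^2+p^*x^2},\,V(x,u)\big)^2-q^*(x^2+u^2).
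\end{align*}
The function $F$ is $1$-Lipschitz and nondecreasing in each variable, and $H$ is homogeneous of degree two. Set $\kappa:=\sup_{x,u\ge0}H(1,x,u)$, and let $\Theta$ be the maximum of $F(\sqrt{p^*}x,V(x,u))$ over $x,u\ge0$ with $x^2+u^2=1$. Maximizing over $(x,u)$ before $\theta$ gives
\begin{equation}\label{eq:Theta}
\Theta=\max_{\theta_0\le\theta\le\pi/2}\bigg(\sqrt{\Big(\sqrt{p^*}\cos\theta+\frac\beta\sigma\sin\theta\Big)^2+\sin^2\theta}\ -\ \frac{\beta'}\sigma\sin\theta\bigg)_+.
\end{equation}

\begin{maintheorem}
If $\Theta^2<q^*$, then $G$ is finite everywhere, $\kappa<\infty$, and $G(R)/R\to\kappa$ as $R\to\infty$. If $\Theta^2>q^*$, then $G(R)=\infty$ for every $R>0$.
\end{maintheorem}

The same answer holds for any number of Lipschitz maps interleaved with Gaussian noise (Lemma \ref{lem:regular}). When $w=w'=0$ the threshold is Nelson's, $q-1=(1+\sigma^2/\tau^2)(p-1)$ \cite{Ne}. When $\tau=\infty$ and $w>w'$, the expression in \eqref{eq:Theta} equals $\sqrt{p^*}$ at $\theta=0$ and has positive derivative there, so $\Theta^2>p^*$. Hence some loss of order in \cite{AC} is unavoidable. We do not settle the critical case $\Theta^2=q^*$ in general, but we do in the first and last of the following four results.

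\begin{enumerate}
\item \emph{The exact price of a shift} (Theorem \ref{thm:exact}). For $\tau=\infty$, $w'=0$, $q<\infty$ and $R>0$,
$$G(R)=R+\frac{qw^2\log2}{2\sigma^2}\quad\text{if}\quad\frac1{q-1}-\frac1{p-1}\ge\frac{qw^2}{2\sigma^2},$$
and $G(R)=\infty$ otherwise. The loss of order is quadratic in the shift, so the inequality can be iterated any number of times within a fixed total budget (Corollary \ref{cor:iterate}).
\item \emph{A characterization of the log-Sobolev inequality} (Theorem \ref{thm:gross}). A measure $\nu$ satisfies $\LSI(\tau)$ if and only if every shift $w>\sqrt2\,\tau(\sqrt{p^*}-\sqrt{q^*})$ raises the order from $p$ to $q$, uniformly over the powers $\nu^{\otimes n}$.
\item \emph{A sharp R\'enyi transport inequality} (Theorem \ref{thm:transport}). Under $\LSI(\tau)$, a bound on $R_q(\mu\|\nu)$ gives a sub-Gaussian coupling of $\mu$ and $\nu$. We find the best exponent, which changes form at $q=4/3$.
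\item \emph{The exact time to a warm start} (Corollary \ref{cor:langevin}). We compute when the Langevin diffusion of a strongly log-concave target first carries a $W_\psi$-ball into an $R_q$-ball of dimension-free radius. For small shifts the answer is not seen by the Gaussian target in any fixed dimension.
\end{enumerate}

Shifted divergences were introduced for $W_\infty$ shifts by Feldman, Mironov, Talwar and Thakurta \cite{FMTT}. In that setting no order is lost, and an exact analysis for strong contractions is given in \cite{BSA}. Bounds on a R\'enyi divergence by an exponential transport cost follow from Wang's Harnack inequality \cite{Wa}; see \cite{SC1,BE}, and \cite{BMW} for Hamiltonian Monte Carlo. Result (2) is an analogue of the theorem of Gross \cite{Gr} and of its Hamilton--Jacobi version by Bobkov, Gentil and Ledoux \cite{BGL}, with Orlicz shifts in place of a semigroup. In (3), the existence of some sub-Gaussian moment for Gaussian $\nu$ goes back to Fernique \cite{Fe}, and the counterpart for $q=1$ is the theorem of Otto and Villani \cite{OV}.

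We will need two classical facts. The first combines the Gaussian isoperimetric inequality \cite{Bo,ST} with the Neyman--Pearson lemma. Here and below, $A^r=\{\xi:\dist(\xi,A)\le r\}$.

\begin{lemma}\label{lem:iso}
For closed $S\subset\R^n$, $r\ge0$ and $\zeta\in\R^n$,
$$\Phi^{-1}\gamma_1(S^r)\ge\Phi^{-1}\gamma_1(S)+r,\qquad\Phi^{-1}\gamma_1(S+\zeta)\ge\Phi^{-1}\gamma_1(S)-\norm\zeta.$$
\end{lemma}

The second is Strassen's marginal theorem \cite[Theorem 11]{St}. To get the form below, adjoin a point related to every point, with mass $\delta$ on the side of $\lambda$ and the balancing mass on the side of $\alpha$.

\begin{lemma}\label{lem:strassen}
Let $\alpha,\lambda$ be finite measures on $\R^d$ and let $r,\delta\ge0$. Suppose $\alpha(A)\le\lambda(A^r)+\delta$ for all closed $A$. Then there is a measure on $\{(\xi,\xi'):\norm{\xi-\xi'}\le r\}$ of mass at least $\alpha(\R^d)-\delta$ whose marginals are at most $\alpha$ and $\lambda$.
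\end{lemma}

\section{The case \texorpdfstring{$\tau=\infty$}{tau = infinity}}

With no assumption on $\nu$ there is an inequality in closed form. Its additive term is the cost of the deterministic shift, of length $\delta\sqrt{\log2}$. Random shifts affect only the order.

\begin{theorem}\label{thm:exact}
Let $1<q<\infty$, $1<p\le\infty$ and $w',\delta\ge0$ satisfy $q^*-p^*\ge q\delta^2/(2\sigma^2)$. Then for all $\mu,\nu$,
\begin{equation}\label{eq:exact}
R_q^{(w')}(\mu*\gamma_\sigma\|\nu*\gamma_\sigma)\le R_p^{(w'+\delta)}(\mu\|\nu)+\frac{q\delta^2\log2}{2\sigma^2}.
\end{equation}
For $\tau=\infty$, $w'=0$, $w=\delta$ and $R>0$, we have $G(R)=R+q\delta^2\log2/(2\sigma^2)$ under this condition on the orders, and $G(R)=\infty$ when it fails.
\end{theorem}

\begin{proof}
If $\delta=0$, then \eqref{eq:exact} follows from data processing and monotonicity in the order. Let $\delta>0$. By monotonicity we may assume $q^*-p^*=q\delta^2/(2\sigma^2)$, that is,
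$$p-1=\frac{q-1}{1-\theta},\qquad\theta:=\frac{q(q-1)\delta^2}{2\sigma^2}\in(0,1].$$
Take $X\sim\mu$ and $X'\sim\mu'=f\nu$ with $\norm{X-X'}_\psi\le w'+\delta$, and put $D=\frac\delta{w'+\delta}(X-X')$. Then $\norm D_\psi\le\delta$ and $\norm{X-(X'+D)}_\psi\le w'$. Hence, for an independent standard Gaussian $Z$, the law $\mu''$ of $X'+D+\sigma Z$ is feasible on the left of \eqref{eq:exact}.

Let $P$ be the law of $(X',D,X'+D+\sigma Z)$. Let $Q$ be the law of $(Y,D',Y+\sigma Z)$, where $Y\sim\nu$ and $D'$ is drawn from the conditional law of $D$ given $X'=Y$. The last marginals of $P$ and $Q$ are $\mu''$ and $\nu*\gamma_\sigma$. Data processing, the Gaussian integral in the last coordinate, and H\"older's inequality give
\begin{align*}
e^{(q-1)R_q(\mu''\|\nu*\gamma_\sigma)}\le\int\Big(\frac{dP}{dQ}\Big)^qdQ&=\ee\Big[f(X')^{q-1}e^{\theta\norm D^2/\delta^2}\Big]\\
&\le\big(\ee f(X')^{p-1}\big)^{1-\theta}\,2^\theta=e^{(q-1)R_p(\mu'\|\nu)}\,2^\theta,
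\end{align*}
with an essential supremum when $\theta=1$. This proves \eqref{eq:exact}.

For equality take $\mu$ to be a point mass at distance $\delta\sqrt{\log 2}$ from the origin, and let $\nu$ put mass $e^{-R}$ at the origin and the rest at a point $\zeta$. Then $R_p^{(\delta)}(\mu\|\nu)\le R$. Letting $\norm\zeta\to\infty$, Fatou's lemma gives $G(R)\ge R+q\delta^2\log2/(2\sigma^2)$.

Finally, for these parameters $H(0,x,u)=p^*x^2+(u+\beta x/\sigma)^2-q^*(x^2+u^2)$. At $u=(q-1)\beta x/\sigma$ this equals $x^2(p^*+q\beta^2/\sigma^2-q^*)$. So $\Theta^2>q^*$ when the condition fails, and then $G(R)=\infty$ by Theorem \ref{thm:lower} below.
\end{proof}

Iterating gives the theorem of \cite{FMTT} with sub-Gaussian errors in place of bounded ones. Put $h(a)=a-1-\log a$, and identify random variables with their laws.

\begin{corollary}\label{cor:iterate}
Let $X_k=\varphi_k(X_{k-1})+\sigma Z_k$ and $Y_k=\chi_k(Y_{k-1})+\sigma Z_k$ for $1\le k\le N$, with fresh standard Gaussians $Z_k$. Suppose that $\chi_k$ is $c_k$-Lipschitz and $\norm{\varphi_k(X_{k-1})-\chi_k(X_{k-1})}_\psi\le s_k$. Let $w_0\ge0$ and $\delta_k\ge0$ be such that $w_k:=c_kw_{k-1}+s_k-\delta_k\ge0$. If $1<q<\infty$, $q\le p\le\infty$ and
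$$\frac1{2\sigma^2}\sum_{k=1}^N\delta_k^2\le h(q^*)-h(p^*),$$
then
$$R_q^{(w_N)}(X_N\|Y_N)\le R_p^{(w_0)}(X_0\|Y_0)+(q^*-p^*)\log2.$$
\end{corollary}

\begin{proof}
Put $\varepsilon_k=\delta_k^2/(2\sigma^2)$. Define $a_N=q^*$ and $a_{k-1}=a_k-\varepsilon_k/h'(a_k)$, with $a_{k-1}=a_k$ if $\varepsilon_k=0$. We claim that $a_k\ge p^*$ and $h(a_k)\ge h(p^*)+\sum_{j\le k}\varepsilon_j$. This holds for $k=N$. If it holds for $k$ and $\varepsilon_k>0$, then convexity gives $\varepsilon_k\le h(a_k)-h(p^*)\le h'(a_k)(a_k-p^*)$, so $a_{k-1}\ge p^*$. Convexity also gives $h(a_{k-1})\ge h(a_k)-\varepsilon_k$, and the claim follows.

Let $q_k$ be the order with $q_k^*=a_k$, so that $h'(a_k)=1/q_k$. If $X'$ is within $w_{k-1}$ of $X_{k-1}$ in Orlicz norm, then $\chi_k(X')$ is within $w_k+\delta_k$ of $\varphi_k(X_{k-1})$. Data processing and \eqref{eq:exact} (or data processing alone, if $\varepsilon_k=0$) now give
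$$R_{q_k}^{(w_k)}(X_k\|Y_k)\le R_{q_{k-1}}^{(w_{k-1})}(X_{k-1}\|Y_{k-1})+(a_k-a_{k-1})\log2.$$
Sum over $k$ and use $q_0\le p$.
\end{proof}

\section{The case \texorpdfstring{$\sigma=0$}{sigma = 0}}

We next ask what a shift does without noise. Roughly, a shift of size $w$ can move an event of probability $e^{-k}$ a distance $w\sqrt k$ and no further, and it can do so at all large scales $k$ at once. The next two lemmas make this precise. By H\"older's inequality, for every Borel set $B$,
\begin{equation}\label{eq:holder}
-\log\nu(B)\le R_p(\mu\|\nu)-p^*\log\mu(B).
\end{equation}

\begin{lemma}\label{lem:nec}
If $A$ is closed and $\mu(A)\ge3e^{-k}$, then
$$-\log\nu\big(A^{w\sqrt k}\big)\le R_p^{(w)}(\mu\|\nu)+p^*k.$$
\end{lemma}

\begin{proof}
If $W_\psi(\mu,\mu')\le w$, then by Markov's inequality some coupling has $\pp(\norm{X-X'}>w\sqrt k)\le2e^{-k}$. So $\mu'(A^{w\sqrt k})\ge e^{-k}$. Apply \eqref{eq:holder} to $\mu'$ and take the infimum.
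\end{proof}

\begin{lemma}\label{lem:layers}
Let $\eta\in(0,1)$, $w\ge0$, and let $k_0$ satisfy $\sum_{k>k_0}e^{1-\eta k}\le1$. Put $r_k=0$ for $k\le k_0$ and $r_k=(1-\eta)w\sqrt k$ for $k>k_0$. Suppose that for all integers $k\ge1$ and all closed $A$ with $\mu(A)\ge e^{-k}$,
$$-\log\nu(A^{r_k})\le M+(q^*-\eta)k.$$
Then $R_q^{(w)}(\mu\|\nu)\le M+q^*\log(eq^*/\eta)$.
\end{lemma}

\begin{proof}
We transport $\mu$ in layers, starting from $\alpha_0=\mu$. Suppose the remaining measure $\alpha_{k-1}\le\mu$ has mass at most $e^{1-k}$, and put $\Lambda_k=e^{1+M+(q^*-1-\eta)k}$. If $A$ is closed and $\alpha_{k-1}(A)>e^{-k}$, then the hypothesis gives $\Lambda_k\nu(A^{r_k})\ge e^{1-k}$. So for every closed $A$,
$$\alpha_{k-1}(A)\le\Lambda_k\nu(A^{r_k})+e^{-k}.$$
Lemma \ref{lem:strassen} gives a measure $\pi_k$ on $\{\norm{\xi-\xi'}\le r_k\}$ with second marginal $f_k\nu$, where $f_k\le\Lambda_k$. Subtracting its first marginal from $\alpha_{k-1}$ leaves a measure $\alpha_k\ge0$ of mass at most $e^{-k}$.

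The sum $\pi=\sum_k\pi_k$ couples $\mu$ with $\mu'=(\sum_kf_k)\nu$. If $w=0$ then $\mu'=\mu$. Otherwise
$$\int\psi\big(\norm{\xi-\xi'}/w\big)\,d\pi\le\sum_{k>k_0}e^{1-k}e^{(1-\eta)^2k}\le1,$$
so $\mu'$ is feasible. Since $(q^*-1)/q^*=1/q$,
$$\norm{f_k}_{L^q(\nu)}\le\Lambda_k^{1/q^*}\big(e^{1-k}\big)^{1/q}=e^{1+(M-\eta k)/q^*}.$$
Summing over $k$ gives $\norm{d\mu'/d\nu}_{L^q(\nu)}\le e^{1+M/q^*}q^*/\eta$.
\end{proof}

It remains to know how fast small sets grow. Define the \emph{depth} of a set by $\ell_\nu(B):=\sqrt{-2\log\nu(B)}$. The proof of the next lemma adapts the familiar test-function argument that deduces volume growth from a spectral bound, as in \cite{Br}.

\begin{lemma}\label{lem:growth}
For each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. If $\nu$ satisfies $\LSI(\tau)$, $B$ is closed with $\nu(B)>0$, and $s\ge0$, then
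$$\ell_\nu(B^s)\le\big(\ell_\nu(B)-(1-\eta)s/\tau\big)_++C_\eta.$$
\end{lemma}

\begin{proof}
The case $\tau=\infty$ is trivial, so rescale to $\tau=1$. Write $y_j=\ell_\nu(B^j)$, suppose $y_1\ge2$, and put $\lambda=y_1-1$. Let $f=\sinh(\lambda g/2)$ with $g=(1-\dist(\cdot,B))_+$. Then $f$ vanishes off $B^1$, and its Lipschitz constant on small balls around a point is asymptotically at most $\frac\lambda2\sqrt{1+f^2}\,\mathbf 1_{B^1}$. Jensen's inequality, and the log-Sobolev inequality applied to mollifications of $f$, give
$$\frac{y_1^2}2\int f^2d\nu\le\Ent_\nu(f^2)\le\frac{\lambda^2}2\Big(\nu(B^1)+\int f^2d\nu\Big).$$
Since $\int f^2d\nu\ge\sinh^2(\lambda/2)\,\nu(B)$, we get
$$\frac{\nu(B^1)}{\nu(B)}\ge\frac{y_1^2-\lambda^2}{\lambda^2}\sinh^2(\lambda/2)\ge\frac{c\,e^{y_1}}{y_1}$$
for an absolute constant $c>0$. Thus $y_0^2\ge y_1^2+2y_1-2\log(y_1/c)$. It follows that $y_0\ge y_1+1-\eta$ whenever $y_1$ exceeds a constant $C$ depending only on $\eta$. Applying this to $B,B^1,B^2,\dots$ gives $y_j\le\max\{C,\,y_0-(1-\eta)j\}$. Take $j=\lfloor s\rfloor$ and $C_\eta=C+1$.
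\end{proof}

We can now show that shifts alone are hypercontractive. For the converse we pass to high powers of $\nu$, an idea used by Gozlan \cite{Go} to characterize Talagrand's inequality.

\begin{theorem}\label{thm:gross}
For a probability measure $\nu$ on $\R^d$ and $0<\tau<\infty$, the following are equivalent.
\begin{enumerate}
\item $\nu$ satisfies $\LSI(\tau)$.
\item Whenever $1<p<q\le\infty$ and $w>\sqrt2\,\tau(\sqrt{p^*}-\sqrt{q^*})$, there is a constant $C$ such that
$$R_q^{(w)}(\mu\|\nu^{\otimes n})\le R_p(\mu\|\nu^{\otimes n})+C\qquad\text{for all $n$ and all $\mu$ on $\R^{dn}$.}$$
\end{enumerate}
When they hold, $C$ can be taken to depend only on $p$, $q$ and $w/\tau$.
\end{theorem}

\begin{proof}
Assume (1). The log-Sobolev inequality tensorizes, so we may take $n=1$. Let $R=R_p(\mu\|\nu)<\infty$ and $a=\sqrt{p^*}$, and recall that $\beta=w/\sqrt2$. Choose $b$ with $a-\sqrt{q^*}<b<\min(a,\beta/\tau)$. Then choose $\eta$ so small that $(1-\eta)^2\beta/\tau>b$ and $(a-b)^2\le q^*-\eta$. Take $k_0$ as in Lemma \ref{lem:layers} and so large that $((1-\eta)^2\beta/\tau-b)\sqrt{2k_0}\ge C_\eta$.

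Let $A$ be closed with $\mu(A)\ge e^{-k}$, and put $z=\sqrt{2k}$. By \eqref{eq:holder}, $\ell_\nu(A)\le y:=\sqrt{2R+a^2z^2}$. For $k\le k_0$ this gives $-\log\nu(A)\le R+p^*k_0$. For $k>k_0$ we have $r_k=(1-\eta)\beta z$, so Lemma \ref{lem:growth} gives $\ell_\nu(A^{r_k})\le\max\{C_\eta,\,y-bz\}$. Since $y\ge az$,
$$(y-bz)^2\le2R+(a-b)^2z^2\le2R+2(q^*-\eta)k.$$
Hence Lemma \ref{lem:layers} applies with $M=R+p^*k_0+C_\eta^2/2$, which proves (2).

Now assume (2); we use only $q=\infty$. Let $g$ be smooth and bounded, with bounded gradient, $\norm{\nabla^2g}\le2L$ and $\int e^gd\nu=1$. Put $\mathcal E=\int ge^gd\nu$ and $\mathcal I=\int\norm{\nabla g}^2e^gd\nu$. We show that $\mathcal E\le\tau^2\mathcal I/2$, and may assume $\mathcal E>0$. For $\varepsilon>0$ let
$$A_n=\Big\{\xi\in(\R^d)^n:\ \Big|\sum_ig(\xi_i)-n\mathcal E\Big|\le n\varepsilon,\ \ \sum_i\norm{\nabla g(\xi_i)}^2\le n(\mathcal I+\varepsilon)\Big\}.$$
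By the law of large numbers $(e^g\nu)^{\otimes n}(A_n)\to1$, so $\nu^{\otimes n}(A_n)\ge e^{-n(\mathcal E+2\varepsilon)}$ for large $n$. Put $m=e^{-n(\mathcal E+2\varepsilon)/p^*}$ and $\mu=(1-m)\nu^{\otimes n}+m\,\nu^{\otimes n}(\cdot\,|A_n)$. The density of $\mu$ has $L^p$ norm at most $2$. So (2) and Lemma \ref{lem:nec}, with $k=\log(3/m)$ and $s=w\sqrt{k/n}$, give
$$-\log\nu^{\otimes n}\big(A_n^{s\sqrt n}\big)\le k+O(1)\qquad(n\to\infty).$$
On the other hand, Taylor's formula and Cauchy--Schwarz show that on $A_n^{s\sqrt n}$,
$$\sum_ig(\xi_i)\ge n\big(\mathcal E-\varepsilon-s\sqrt{\mathcal I+\varepsilon}-Ls^2\big),$$
while $\nu^{\otimes n}(\sum_ig(\xi_i)\ge t)\le e^{-t}$ by Markov's inequality. Compare the two bounds, and let $n\to\infty$, then $\varepsilon\downarrow0$, then $w\downarrow\sqrt2\,\tau(\sqrt{p^*}-1)$. With $\lambda=1-1/\sqrt{p^*}$ we have $k/n\to(1-\lambda)^2\mathcal E$ and $s\to\tau\lambda\sqrt{2\mathcal E}$, so
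$$(2\lambda-\lambda^2)\mathcal E\le\tau\lambda\sqrt{2\mathcal E\mathcal I}+2L\tau^2\lambda^2\mathcal E.$$
Dividing by $\lambda$ and letting $p\to\infty$ gives $\mathcal E\le\tau^2\mathcal I/2$. This is $\LSI(\tau)$ for $f=e^{g/2}$. For general $f$, apply it to $\sqrt{f_\varepsilon^2+\varepsilon}$, where $f_\varepsilon$ is a mollification of $f$, and let $\varepsilon\downarrow0$.
\end{proof}

Theorem \ref{thm:gross} with $q=\infty$ moves $\mu$ to a measure of bounded density. To reach $\nu$ itself one must also fill the regions where $\mu$ has too little mass, and this produces a second threshold. The comparison of quantiles below is in the spirit of the rearrangement inequalities for infimum convolutions in \cite{DMR}.

\begin{theorem}\label{thm:transport}
Let $\nu$ satisfy $\LSI(\tau)$ with $\tau<\infty$, let $q\in(1,\infty]$, and put $b=\max\{1,\sqrt{q^*}-1\}$. If $w>\sqrt2\,\tau b$, then every $\mu$ has a coupling $(X,Y)$ with $\nu$ such that
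$$\log\ee\exp\big(\norm{X-Y}^2/w^2\big)\le C\big(1+R_q(\mu\|\nu)\big),$$
where $C$ depends only on $q$ and $w/\tau$. If $0<w<\sqrt2\,\tau b$ and $\nu=N(0,\tau^2)$, then there is $\mu$ with $R_q(\mu\|\nu)<\infty$ for which the left side is infinite under every coupling.
\end{theorem}

\begin{proof}
Let $R=R_q(\mu\|\nu)<\infty$, and fix $\eta$ with $(1-\eta)w>\sqrt2\,\tau b$. We first find radii $r(m)$, $0<m<1$, such that every closed $A$ with $\mu(A)\ge m$ has $\nu(A^{r(m)})\ge m$. Write $m=e^{-z^2/2}=1-e^{-\bar z^2/2}$. By \eqref{eq:holder}, $\ell_\nu(A)\le\sqrt{2R}+\sqrt{q^*}z$. If $z\ge C_\eta$, Lemma \ref{lem:growth} allows
$$r(m)=\frac\tau{1-\eta}\Big(\sqrt{2R}+(\sqrt{q^*}-1)z+C_\eta\Big).$$
If $z<C_\eta$, we use Herbst's bound \cite[Chapter 5]{BGLbook}: a $1$-Lipschitz function exceeds its $\nu$-mean by $t$ with probability at most $e^{-t^2/(2\tau^2)}$. Applied to $-\dist(\cdot,A)$, it shows that $\dist(\cdot,A)$ has mean at most $\tau\ell_\nu(A)$. Applied to $\dist(\cdot,A)$, it then allows $r(m)=\tau(\sqrt{2R}+\sqrt{q^*}C_\eta+\bar z)$.

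Let $c(r)=e^{r^2/w^2}$. By Kantorovich duality \cite[Theorem 5.10]{Vi}, the least value of $\ee\,c(\norm{X-Y})$ is the supremum of $\int\varphi\,d\mu-\int\chi\,d\nu$ over bounded continuous $\varphi,\chi$ with $\varphi(\xi)-\chi(\xi')\le c(\norm{\xi-\xi'})$. Let $\varphi^\downarrow(m)=\sup\{t:\mu(\varphi\ge t)\ge m\}$, and define $\chi^\downarrow$ likewise under $\nu$. The set $A=\{\varphi\ge\varphi^\downarrow(m)\}$ has $\mu(A)\ge m$, and $\chi\ge\varphi^\downarrow(m)-c(r(m))$ on $A^{r(m)}$. So $\varphi^\downarrow(m)-\chi^\downarrow(m)\le c(r(m))$. Integrating over $m$ bounds the least cost by
$$\int_0^1c(r(m))\,dm\le2\int_0^\infty\exp\bigg(\frac{\tau^2\big(bz+\sqrt{2R}+\sqrt{q^*}C_\eta\big)^2}{(1-\eta)^2w^2}-\frac{z^2}2\bigg)z\,dz\le e^{C(1+R)}.$$

For sharpness take $\mu=N(0,s^2\tau^2)$ with $0<s<\sqrt{q^*}$, so that $R_q(\mu\|\nu)<\infty$. On the line the monotone coupling is optimal for convex costs, and its cost is finite only if $w>\sqrt2\,\tau|s-1|$. The supremum of $|s-1|$ over this range is $b$.
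\end{proof}

\section{The general case}

We now prove the Main Theorem. The upper bound uses only one property of the noise. Call a Markov kernel $K$ on $\R^d$ \emph{$\sigma$-regular} if, for all closed $A$, all $r\ge0$ and all $\xi,\xi'$,
\begin{equation}\label{eq:regular}
\Phi^{-1}K(\xi',A^r)\ge\Phi^{-1}K(\xi,A)+\frac{r-\norm{\xi-\xi'}}\sigma.
\end{equation}
Convolution with $\gamma_\sigma$ is $\sigma$-regular by Lemma \ref{lem:iso}. So are longer iterations; the case $r=0$ of the next lemma is essentially in \cite{BSA}.

\begin{lemma}\label{lem:regular}
Let $X_k=\varphi_k(X_{k-1})+\sigma_kZ_k$ for $1\le k\le N$, where $\varphi_k$ is $c_k$-Lipschitz, $c_k,\sigma_k>0$, and the $Z_k$ are fresh standard Gaussians. Put $c=\prod_kc_k$ and $\sigma^2=\sum_k\sigma_k^2\prod_{j>k}c_j^2$. Then the kernel sending $cX_0$ to $X_N$ is $\sigma$-regular.
\end{lemma}

\begin{proof}
It suffices to treat the cases $\xi=\xi'$ and $r=0$. The first follows from Lemma \ref{lem:iso}, because $X_N$ is a $\sigma$-Lipschitz function of $(Z_1,\dots,Z_N)$ by Cauchy--Schwarz.

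For the second, suppose $g$ is $\lambda^{-1}$-Lipschitz. Then $\ee\,\Phi(g(\xi+\sigma_kZ))$ is the standard Gaussian measure of $S_\xi=\{(z,t):t\le g(\xi+\sigma_kz)\}$. The set $S_{\xi'}$ contains the translate of $S_\xi$ by
$$\frac1{\lambda^2+\sigma_k^2}\big(\sigma_k(\xi-\xi'),\,-\lambda\norm{\xi-\xi'}\big).$$
By Lemma \ref{lem:iso}, the function $\Phi^{-1}\ee\,\Phi(g(\cdot+\sigma_kZ))$ is therefore $(\lambda^2+\sigma_k^2)^{-1/2}$-Lipschitz. We may assume that neither $A$ nor its complement is Lebesgue null. Start from $g=\Phi^{-1}\pp(\,\cdot+\sigma_NZ\in A)$, which has $\lambda=\sigma_N$, and work backwards. Each map divides $\lambda$ by $c_k$ and each noise adds $\sigma_k^2$ to $\lambda^2$, so we end with $\lambda=\sigma/c$.
\end{proof}

Thus the upper bound below holds for such iterations with $(w,\tau)$ replaced by $(cw,c\tau)$. It is sharp for them too, since the maps $\varphi_k(\xi)=c_k\xi$ give convolution with $\gamma_\sigma$.

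The next lemma follows one event of the output back through the noise and the initial shift.

\begin{lemma}\label{lem:event}
Let $K$ be $\sigma$-regular, let $\nu$ satisfy $\LSI(\tau)$, and let $R_p^{(w)}(\mu\|\nu)\le R<\infty$. Let $k\ge1$ be an integer and $A$ a closed set with $\mu K(A)\ge e^{-k}$. Then there are $x,u>0$ with $\sqrt{x^2+u^2}\le\sqrt{2k}+3$ such that, for all $r\ge0$ and $\eta\in(0,1)$,
$$\ell_{\nu K}(A^r)\le F\Big(y,\ u+\frac{\beta x-r}\sigma\Big)+\eta y+C_\eta+2,\qquad y:=\sqrt{2R+p^*x^2}.$$
\end{lemma}

\begin{proof}
By \eqref{eq:regular} the function $K(\cdot,A)$ is continuous, so the sets $B_j=\{K(\cdot,A)\ge e^{-j}\}$ are closed. We have
$$e^{-k}\le\mu K(A)\le e^{-k-1}+\sum_{j=1}^{k+1}e^{1-j}\mu(B_j),$$
so some $j$ has $e^{-j}\mu(B_j)\ge e^{-k}/(5(k+1))$. Put $B=B_j$ and $u=\sqrt{2j}$, and define $x$ by $\mu(B)=3e^{-x^2/2}$. Then
$$x^2+u^2\le2k+2\log(15(k+1))\le(\sqrt{2k}+3)^2.$$

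Lemma \ref{lem:nec} gives $\ell_\nu(B^{\beta x})\le y$. By Lemma \ref{lem:growth}, for every $s\ge0$,
$$\ell_\nu(B^{\beta x+s})\le(y-s/\tau)_++\eta y+C_\eta.$$
Put $v=u+(\beta x-r)/\sigma$. On $B$ we have $K(\cdot,A)\ge e^{-u^2/2}\ge\Phi(-u)$. So \eqref{eq:regular} gives $K(\cdot,A^r)\ge\Phi(-v-s/\sigma)$ on $B^{\beta x+s}$, and
$$\nu K(A^r)\ge\nu(B^{\beta x+s})\,\Phi(-v-s/\sigma).$$
Using $\Phi(-t)\ge e^{-(t_++2)^2/2}$ and the triangle inequality in $\R^2$, we obtain
$$\ell_{\nu K}(A^r)\le\sqrt{(y-s/\tau)_+^2+(v+s/\sigma)_+^2}+\eta y+C_\eta+2.$$

It remains to choose $s$ so that the square root equals $F(y,v)$. If $\tau=\infty$ or $v\ge\sigma y/\tau$, take $s=0$. Otherwise let $\mathbf n=(\cos\theta_0,\sin\theta_0)$, which is parallel to $(\tau,\sigma)$. As $s$ grows, the point $(y-s/\tau,v+s/\sigma)$ moves orthogonally to $\mathbf n$, and it meets the line $\R\mathbf n$ at $s=(\sigma y/\tau-v)/(1/\sigma+\sigma/\tau^2)>0$. There it equals $(y\cos\theta_0+v\sin\theta_0)\,\mathbf n$, as required.
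\end{proof}

\begin{theorem}\label{thm:upper}
Suppose $\Theta^2<q^*$. Then $\kappa<\infty$, and for every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon,p,q,w,w',\sigma,\tau$, such that
$$R_q^{(w')}(\mu K\|\nu K)\le(\kappa+\varepsilon)\,R_p^{(w)}(\mu\|\nu)+C$$
for all $d$, all $\sigma$-regular $K$, all $\mu$, and all $\nu$ satisfying $\LSI(\tau)$.
\end{theorem}

\begin{proof}
Let $\kappa_\delta=\sup_{x,u\ge0}[H(1,x,u)+\delta(x^2+u^2)]$. With $z^2=x^2+u^2$, the Lipschitz property of $F$ gives
$$H(1,x,u)+\delta z^2\le(\Theta z+1)^2-(q^*-\delta)z^2.$$
For $0\le\delta\le(q^*-\Theta^2)/2$ this is negative outside a fixed compact set, while $H(1,0,0)\ge0$. Hence $\kappa_\delta<\infty$, and $\kappa_\delta\downarrow\kappa$ as $\delta\downarrow0$. By homogeneity and continuity,
\begin{equation}\label{eq:kappa}
H(\rho,x,u)+\delta(x^2+u^2)\le\kappa_\delta\,\rho^2\qquad\text{for all }\rho,x,u\ge0.
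\end{equation}

Let $R=R_p^{(w)}(\mu\|\nu)<\infty$ and $\rho=\sqrt{2R}$. Fix a small $\eta$, and take $k_0=k_0(\eta)$ and $r_k$ as in Lemma \ref{lem:layers} for the shift $w'$. Below, $C_1$ and $C_2$ depend only on $p,q,w,w',\sigma,\tau$, and $O_\eta(1)$ may also depend on $\eta$.

Let $A$ be closed with $\mu K(A)\ge e^{-k}$, and put $z=\sqrt{2k}$, so that $r_k\ge(1-\eta)\beta'z-O_\eta(1)$. Take $(x,u)$ from Lemma \ref{lem:event} and rescale it to a vector $(\tilde x,\tilde u)$ of length $z$. Then $x\le\tilde x+3$ and $u\le\tilde u+3$. Since $F$ is monotone and Lipschitz, Lemma \ref{lem:event} with $r=r_k$ gives
$$\ell_{\nu K}(A^{r_k})\le F\big(\sqrt{\rho^2+p^*\tilde x^2},\,V(\tilde x,\tilde u)\big)+C_1\eta(\rho+z)+O_\eta(1).$$
The first term on the right is at most $C_1(\rho+z)$. Squaring and absorbing the cross terms,
$$\ell_{\nu K}(A^{r_k})^2\le H(\rho,\tilde x,\tilde u)+q^*z^2+C_2\eta(\rho^2+z^2)+O_\eta(1).$$
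Now \eqref{eq:kappa} with $\delta=(C_2+1)\eta$ gives
$$-\log\nu K(A^{r_k})\le(\kappa_\delta+C_2\eta)R+O_\eta(1)+(q^*-\eta)k.$$
Choose $\eta$ so that $\kappa_\delta+C_2\eta\le\kappa+\varepsilon$, and apply Lemma \ref{lem:layers} to $\mu K$ and $\nu K$.
\end{proof}

To finish we need examples for which every step above is sharp at once. As in \cite{Ag}, the shift is spent in the tail. One direction is not always enough, so we use a union of exponentially many orthogonal half-spaces, as in Derrida's random energy model \cite{De}.

\begin{theorem}\label{thm:lower}
We have $\liminf_{R\to\infty}G(R)/R\ge\kappa$. If $\Theta^2>q^*$, then $G(R)=\infty$ for every $R>0$. For $\tau<\infty$ both statements are witnessed by $\nu=\gamma_\tau$. If moreover $p=\infty$, the second is witnessed by measures with $W_\psi(\mu,\gamma_\tau)\le w$.
\end{theorem}

\begin{proof}
As $\tau\to\infty$, the function $H$ converges pointwise to its version for $\tau=\infty$, so we may assume $\tau<\infty$. We treat both statements together, with a parameter $L\to\infty$. For the first take $\rho=1$ and $R=L^2/2$. For the second take $\rho=0$ and $R>0$ fixed, allowing $R=0$ when $p=\infty$. Given $x>0$ and $u\ge0$, we construct $\mu$ with $R_p^{(w)}(\mu\|\gamma_\tau)\le R$ and
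\begin{equation}\label{eq:lower}
R_q^{(w')}(\mu*\gamma_\sigma\|\gamma_\tau*\gamma_\sigma)\ge\frac{L^2}2\big(H(\rho,x,u)-o(1)\big).
\end{equation}
This suffices, because $H$ is continuous and $\Theta^2>q^*$ means that $H(0,x,u)>0$ somewhere.

Put
$$y=\sqrt{\rho^2+p^*x^2},\qquad v=V(x,u),\qquad a=\max\{y,\tau v/\sigma\},\qquad d=\big\lceil e^{L^2(a^2-y^2)/2}\big\rceil.$$
Checking the cases $a=y$ and $a=\tau v/\sigma$ gives
\begin{equation}\label{eq:Fa}
\frac{(\tau a+\sigma v)_+^2}{\tau^2+\sigma^2}-(a^2-y^2)=F(y,v)^2.
\end{equation}
Let $\nu=\gamma_\tau$ on $\R^d$ and $E=\{\xi:\max_i\xi_i\ge L\tau a\}$. Since $y>0$, we have $\nu(E)\sim d\,\Phi(-La)=e^{-L^2y^2/2+o(L^2)}$.

We first spend the divergence. Define $R_1$ by $1+e^{(p-1)R_1}=e^{(p-1)R}$, or $R_1=R$ if $p=\infty$, so that $R_1=L^2\rho^2/2+O(1)$. Put
$$m=\big(e^{R_1}\nu(E)\big)^{1/p^*}=e^{-L^2x^2/2+o(L^2)},\qquad\mu'=m\,\nu(\cdot\,|E)+(1-m)\,\nu(\cdot\,|E^c).$$
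For large $L$ we have $\nu(E)\le m<1$. So the density of $\mu'$ is $m/\nu(E)$ on $E$ and at most $1$ elsewhere, which gives $R_p(\mu'\|\nu)\le R$. If $p=\infty$ and $R=0$, then $\mu'=\nu$.

Next we spend the shift. Draw $X'\sim\mu'$. If $X'\in E$, obtain $X$ by adding $w\sqrt{\log(1/m)}$ to the largest coordinate of $X'$, and otherwise let $X=X'$. Since $m\,\psi(\sqrt{\log(1/m)})\le1$, we have $\norm{X-X'}_\psi\le w$. So the law $\mu$ of $X$ has $R_p^{(w)}(\mu\|\nu)\le R$.

Finally we test the output on the set
$$A=\{\xi:\max_i\xi_i\ge T\},\qquad T=L\tau a+w\sqrt{\log(1/m)}+L\sigma u.$$
The noise on the largest coordinate exceeds $L\sigma u$ with probability $\Phi(-Lu)$. Hence $\mu*\gamma_\sigma(A)\ge m\,\Phi(-Lu)=:3e^{-k}$, where $k=L^2(x^2+u^2)/2+o(L^2)$. On $A^{w'\sqrt k}$ the largest coordinate is at least $T-w'\sqrt k=L(\tau a+\sigma v)+o(L)$. A union bound and \eqref{eq:Fa} give
$$-\log(\nu*\gamma_\sigma)\big(A^{w'\sqrt k}\big)\ge\frac{L^2}2F(y,v)^2-o(L^2).$$
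Lemma \ref{lem:nec}, with order $q$ and shift $w'$, now gives \eqref{eq:lower}.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} prove the Main Theorem. We end with the warm-start question that motivated \cite{AC}, in the setting of the Langevin diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$. Write $P_t$ for its semigroup and $\pi\propto e^{-U}$ for its target.

\begin{corollary}\label{cor:langevin}
Let $1<q<\infty$, $w>0$ and $\beta=w/\sqrt2$, and define $t_*$ by
$$e^{2t_*}=\begin{cases}1+q(q-1)\beta^2,&(q-1)\beta\le1,\\ (q-1)\beta(\beta+2),&(q-1)\beta\ge1.\end{cases}$$
Let $S(t)$ be the supremum of $R_q(\mu P_t\|\pi)$ over all $d$, all smooth $U$ with $\nabla^2U\succeq I_d$, and all $\mu$ with $W_\psi(\mu,\pi)\le w$. Then $S(t)\le q^*\log2$ for $t\ge t_*$, and $S(t)=\infty$ for $0<t<t_*$.
\end{corollary}

\begin{proof}
The upper bound combines two known inequalities. Wang's Harnack inequality, in the form given in \cite{SC1}, says that
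$$R_q\big(P_t(\xi,\cdot)\,\big\|\,P_t(\xi',\cdot)\big)\le\frac{q\norm{\xi-\xi'}^2}{2(e^{2t}-1)}.$$
By joint convexity of $e^{(q-1)R_q}$, the density $f_t$ of $\mu P_t$ with respect to $\pi$ satisfies $\int f_t^q\,d\pi\le2$ once $e^{2t}\ge1+q(q-1)\beta^2$. This settles the first case. In the second case, use the same bound with the order $q_0=1+1/\beta$, at the time $s$ with $e^{2s}=2+\beta$. Since $\pi$ satisfies $\LSI(1)$, hypercontractivity \cite[Chapter 5]{BGLbook} gives $\norm{f_t}_{L^q(\pi)}\le\norm{f_s}_{L^{q_0}(\pi)}\le2$ once $e^{2(t-s)}\ge(q-1)/(q_0-1)=(q-1)\beta$.

For the lower bound take $\pi=\gamma_1$ and $c=e^{-t}$. Then $P_t$ multiplies by $c$ and adds noise of variance $\sigma^2=1-c^2$. Apply Theorem \ref{thm:lower} with $p=\infty$, $\tau=c$, initial shift $cw$ and $w'=0$. Substituting $\cot\theta=\lambda c/\sigma$ in \eqref{eq:Theta} shows that $\Theta^2>q^*$ exactly when
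$$e^{2t}-1<(q-1)\max_{0\le\lambda\le1}\big[(\lambda+\beta)^2-q^*\lambda^2\big].$$
The maximum is attained at $\lambda=\min\{1,(q-1)\beta\}$, where the right side equals $e^{2t_*}-1$.
\end{proof}

The growing dimension in Theorem \ref{thm:lower} cannot be avoided. Fix $d$ and $\pi=\gamma_1$. If $X\sim\mu$ and $W_\psi(\mu,\pi)\le w$, then H\"older's inequality bounds $\ee\exp(\norm X^2/(2s^2))$ for every $s>1+\beta$. The Lebesgue density of $\mu P_t$ is then at most a constant times $\exp(-\norm\xi^2/(2(c^2s^2+\sigma^2)))$. So $R_q(\mu P_t\|\pi)$ is bounded over the ball whenever $t>0$ and $e^{2t}>(q-1)\beta(\beta+2)$. When $(q-1)\beta<1$, this threshold is smaller than $e^{2t_*}$ by $(1-(q-1)\beta)^2$.

\subsection*{Note:}
The results and text above were produced by Claude, an AI system.

\end{document}
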